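# CP-Factorization for Tensor Time Series with Serially Correlated Errors: All-or-Nothing Recovery at Bounded Factor Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the canonical polyadic (CP) factor model for tensor time series when the errors have unknown serial and cross-sectional dependence. Existing consistency results in this setting need the factor strengths to diverge. We show that this is unnecessary when the loadings are drawn independently of the errors. For an arbitrary error process, every loading vector can be estimated consistently, in polynomial time, as soon as the factors push eigenvalues of the sample covariance matrix above the spectrum of the errors. This threshold cannot be lowered. For one factor and Gaussian errors with covariance eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$, the loadings are recovered from a long series if the peak of the factor spectrum exceeds $\bar\sigma^2-\underline\sigma^2$. Below that value, no estimator retains any correlation with them in the worst case. We also find the minimax rate once the strength exceeds a constant multiple of the noise level. The factors may be correlated, and their loadings need not be nearly orthogonal.

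## 1 Introduction

Factor models are a standard way to reduce the dimension of tensor time series (R. Chen et al., 2022). The CP form is attractive because it determines the individual loading vectors, whereas the Tucker form determines only their spans.

The available theory separates factors from errors under one of two requirements: (a) the errors are serially uncorrelated, or (b) the factor strengths diverge. Chang et al. (2023, 2026a), Han et al. (2024) and Ye and Yau (2026) work under (a). Barigozzi et al. (2023), Chen and Lam (2024) and B. Chen et al. (2026) allow serial correlation under (b). Chang et al. (2026b), the starting point of this paper, treat weak and correlated factors with non-orthogonal loadings under (a). Their Section 7 asks how the loadings can be identified and estimated when the errors are serially correlated. Their Section G.1 gives a partial answer, in which (b) is the price of dropping (a).

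There is good reason to expect this price. If a factor and the errors have the same dynamics, autocovariances cannot separate them. At bounded strength, the unknown error covariance then turns the leading eigenvector by a non-vanishing angle, however long the series is. For vector time series, principal components are inconsistent at bounded strength (Onatski, 2012). With an unrestricted error covariance, so is every other estimator (Section 4.2).

In this paper we show that a second mode removes the obstruction. We assume that the loadings are random and independent of the errors, and prove three things.

1. **Full recovery above the outlier threshold.** Suppose that the $r$ factors produce $r$ sample eigenvalues above those of the errors, by any fixed relative margin. Then all loading vectors can be estimated consistently (Theorem 1). No moment, mixing, stationarity, sparsity or separability condition is placed on the errors.
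2. **No recovery below it.** A factor that produces no outlier cannot be recovered uniformly over errors with the given spectrum (Theorem 2). For Gaussian errors the boundary is an explicit constant (Theorem 3).
3. **The minimax rate.** Let $w$ be the factor strength, $\sigma$ the noise level, $n$ the sample size, $D$ the number of entries and $d_{\max}$ the largest dimension. When $w^2$ exceeds a constant multiple of $\sigma^2(1+d_{\max}/n)$, the rate is (Theorem 4)
$$
\epsilon_n=\frac{\sigma}{w}\sqrt{\frac{d_{\max}}{n}}+\frac{\sigma^2}{w^2}\sqrt{\frac{d_{\max}}{D}}\,.\tag{1}
$$

The outlier threshold is the transition of Baik et al. (2005), and we use the resolvent formula for outlying singular vectors as in Benaych-Georges and Nadakuditi (2012). For noise with independent, identically distributed entries, tensor structure is known to upgrade partial recovery to full recovery (Feldman and Donoho, 2023; Szwagier et al., 2026). In that case the error in the eigenvector has no low-rank part. With dependent noise it has one, and removing it without knowing the covariance is our main task. Zhang et al. (2022) remove a related bias when the covariance is diagonal.

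Our method combines the rearrangements of Van Loan and Pitsianis (1993) with a smooth form of the weak regularity argument of Frieze and Kannan (1999). Its analysis uses the iterated Khintchine inequality of Haagerup and Pisier (1993). The main new step is to show that the structured approximation so obtained is insensitive to low-rank changes. It can therefore be computed from the data as though the errors were observed.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results and Section 5 discusses their limits. All proofs are in the supplementary material.

*Notation.* Let $[p]=\{1,\dots,p\}$, $D=\prod_{j=1}^m d_j$, $d_{-j}=D/d_j$ and $d_{\min}=\min_jd_j$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_p$ for the spectral, Frobenius and Schatten-$p$ norms. Let $\langle B,B'\rangle={\rm tr}(B^\top B')$. The $i$-th largest eigenvalue is $\lambda_i(\cdot)$, the smallest singular value is $\sigma_{\min}(\cdot)$, the pseudo-inverse is $B^+$, and $\bullet$ is the Hadamard product. Tensors are identified with vectors $z\in\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_m}$. The mode-$j$ unfolding ${\rm Mat}_j(z)$ is $d_j\times d_{-j}$, and $\|z\|_{\rm u}=\max_j\|{\rm Mat}_j(z)\|\le|z|$. Positive constants $c,C$ may change from line to line.

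## 2 Model

We observe
$$
y_t=\sum_{i=1}^r w_if_{t,i}\,\alpha_i+e_t,\qquad \alpha_i=a_{i,1}\otimes\cdots\otimes a_{i,m},\qquad t\in[n].\tag{2}
$$
Here $m\ge2$ and $r$ are fixed and known, and $w_i>0$. Limits are taken as $n,d_{\min}\to\infty$. Unless stated otherwise, the strengths and distributions may change with $n$. Put $A_j=(a_{1,j},\dots,a_{r,j})$ and $\mathbf A=(\alpha_1,\dots,\alpha_r)$. The loss of an estimator is
$$
\psi=\min_{\pi}\max_{i,j}\ \sin\angle(\hat a_{\pi(i),j},a_{i,j}),
$$
where $\pi$ ranges over the permutations of $[r]$.

**Assumption 1.** The rows of $\sqrt{d_1}A_1,\dots,\sqrt{d_m}A_m$ are independent with mean zero, and their entries have fourth moments at most a constant $K$. The rows of $\sqrt{d_j}A_j$ have covariance $\Gamma_j$, a fixed positive definite correlation matrix. The loadings are independent of the factors and errors.

Thus $A_j^\top A_j\to\Gamma_j$ and $\mathbf A^\top\mathbf A\to\Gamma=\Gamma_1\bullet\cdots\bullet\Gamma_m$ in probability. By Schur's product theorem, $\Gamma$ is positive definite.

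**Remark 1.** (a) The $\Gamma_j$ are unknown and need not be close to the identity.

(b) Some condition that keeps the errors from adapting to the loadings is necessary. Let $\alpha,\alpha'$ be unit vectors with $\sin\angle(\alpha,\alpha')\le\sigma^2/(2w^2)$. Then $w^2\alpha\alpha^\top+\sigma^2I/2=w^2\alpha'\alpha'^\top+\Sigma'$ with $0\preceq\Sigma'\preceq\sigma^2I$. So worst-case loadings are not identified at bounded $w/\sigma$.

(c) The proof of Theorem 1 tolerates perturbations of the $A_j$ of size $O_{\rm p}(d_{\min}^{-1/2})$. This covers loadings normalized to unit length. It also covers rows with a common nonzero mean: after the data are centered along each mode, the theorem applies to the centered loadings.

To exploit serial dependence, we allow a deterministic filter $\Omega\in\mathbb R^{n\times N}$ with orthonormal columns. The default is $\Omega=I_n$. Let
$$
Y=N^{-1/2}(y_1,\dots,y_n)\Omega,\qquad E=N^{-1/2}(e_1,\dots,e_n)\Omega,\qquad F=N^{-1/2}\Omega^\top(f_{t,i})_{n\times r},
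$$
and $X=F\,{\rm diag}(w_1,\dots,w_r)$. Then $Y=\mathbf AX^\top+E$. Write $M=YY^\top$ and $S=EE^\top$.

## 3 Methodology

### 3.1 Cleaning the outlying eigenvectors

Let $v$ be an eigenvector of $M$ with eigenvalue $\lambda>\|S\|$. Up to a sampling term, $v=R\mathbf Ac$ for some $c\in\mathbb R^r$, where $R=(I-S/\lambda)^{-1}$. We cannot invert $R$, because $S$ is not observed. It is enough, however, to find $W$ such that every unfolding of $(WR-I)\alpha_i$ has small spectral norm.

For a $D\times D$ matrix $G$, index the rows by $(p_1,\dots,p_m)$ and the columns by $(q_1,\dots,q_m)$. For $j\in[m]$ and $J\subseteq[m]$, let $\rho_{j,J}(G)$ be the rearrangement of the entries of $D^{-1/2}G$ with
$$
\text{row index }\big(p_j,(q_k)_{k\in J}\big)\qquad\text{and column index }\big((p_k)_{k\ne j},(q_k)_{k\notin J}\big).
$$
There are $\bar m=m2^m$ such maps. Writing $\rho=\rho_{j,J}(G)$ in each summand, define
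$$
\mathcal N(G)=\sum_{j,J}\|\rho\|_6^6,\qquad \Phi(G)=\sum_{j,J}\rho_{j,J}^{-1}\big(\rho\rho^\top\rho\rho^\top\rho\big)=\frac D6\nabla\mathcal N(G).
$$
We will see that $\|G\alpha_i\|_{\rm u}$ is small if $\mathcal N(G)$ is small and $G$ is independent of the loadings. To reduce $\mathcal N(WR-I)$, we run $T$ steps of
$$
W_0(R)=I,\qquad W_{\ell+1}(R)=W_\ell(R)-T^{-1/2}\,\Phi\{W_\ell(R)R-I\}.\tag{3}
$$

**Algorithm 1.**

1. Compute the leading eigenpairs $(\lambda_s,v_s)$, $s\in[r]$, of $M$. Put $\tilde S=M-\sum_{s}\lambda_sv_sv_s^\top$.
2. Put $\tilde R_s=(I-\tilde S/\lambda_s)^{-1}$ and $z_s=W_T(\tilde R_s)v_s$.
3. Let $\hat U_j$ contain the $r$ leading left singular vectors of $({\rm Mat}_j(z_1),\dots,{\rm Mat}_j(z_r))$. Put $\hat{\mathbf U}=\hat U_1\otimes\cdots\otimes\hat U_m$ and $g=\hat{\mathbf U}^\top(z_1,\dots,z_r)\in\mathbb R^{r^m\times r}$.
4. Draw independent $\tau,\tau'\sim N(0,I_r)$, and form the $r\times r$ matrices $\mathbf K_j={\rm Mat}_j(g\tau)\,{\rm Mat}_j(g\tau')^+$. Let $\hat a_{i,j}$ be $\hat U_j$ times the eigenvector for the $i$-th largest eigenvalue of $\mathbf K_j$.

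If a step is undefined, or some $\mathbf K_j$ has complex eigenvalues, the output is arbitrary. Step 4 is the classical simultaneous diagonalization (Leurgans et al., 1993). Once $M$ is formed, the cost is $O(TD^3)$ operations.

Stopping (3) early is essential. The exact inverse $\tilde R_s^{-1}$ would return $z_s=v_s$ and clean nothing. The early iterates respond only to the Kronecker-structured part of $\tilde R_s$, which it shares with the unobserved resolvent.

### 3.2 Traceless projection iterations

The second estimator refines an initial one, with $\Omega=I_n$. For a $d\times r$ matrix $U=(u_1,\dots,u_r)$ with orthonormal columns, let
$$
Q_{pq}(U)=u_pu_q^\top-\frac{1\{p=q\}}{d-r}(I-UU^\top),\qquad Q(U)=\sum_{p=1}^rQ_{pp}(U).
$$
These matrices have trace zero. They subtract from the estimated loading directions the average over all remaining directions, which carry almost no signal. Given $U_1,\dots,U_m$, define the $d_j\times d_j$ matrix $M[j;U]$ by
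$$
\langle M[j;U],B\rangle=\langle M,\ Q(U_1)\otimes\cdots\otimes B\otimes\cdots\otimes Q(U_m)\rangle\quad\text{for all }B,
$$
where $B$ takes the place of $Q(U_j)$.

**Algorithm 2.**

1. Starting from initial matrices, repeat the following sweep. Simultaneously for all $j$, replace $U_j$ by the eigenvectors for the $r$ largest eigenvalues of $M[j;U]$. Call the final matrices $\hat U_j$.
2. Form the symmetric $r^m\times r^m$ matrix $\hat\Theta$ with entries $\langle M,\bigotimes_kQ_{p_kq_k}(\hat U_k)\rangle$. Let $g$ contain its $r$ leading eigenvectors.
3. Apply Step 4 of Algorithm 1.

With $UU^\top$ in place of $Q(U)$, Step 1 is the usual projection iteration (De Lathauwer et al., 2000; Yu et al., 2022).

### 3.3 Selection of tuning parameters

Let $d_*=\min(d_{\min},Nd_{\min}/D)$. We take $T\to\infty$ with $T\le\frac12\log\log d_*$. Algorithm 2 uses at least $\log_2(1/\epsilon_n)$ sweeps.

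For stationary factors the filter can be chosen from the data. Split $(0,\pi)$ into a fixed number of equal bands. For each band, let $\Omega$ have the columns $\sqrt{2/n}\,(\cos t\omega)_{t\le n}$ and $\sqrt{2/n}\,(\sin t\omega)_{t\le n}$, where $\omega$ runs over the Fourier frequencies in the band. Select the band with the largest $\lambda_r(M)$.

## 4 Theoretical analysis

### 4.1 Assumptions

Assumption 2 is used for Algorithm 1, and Assumption 3 for Algorithm 2.

**Assumption 2.** The factors are independent of the errors, and $\mathbb E\exp(\sum_tu_tf_{t,i})\le\exp(K|u|^2)$ for all $i$ and $u\in\mathbb R^n$. Moreover, $\mathbb P\{\sigma_{\min}(F)\ge1/K\}\to1$ and $d_*\to\infty$.

Centered stationary Gaussian factors with a continuous positive definite spectral density satisfy the conditions on the factors, whatever their cross-correlations. The last condition allows $N\asymp D$. The law of the errors and the ratios of the $w_i$ are unrestricted.

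**Assumption 3.** The filter is $\Omega=I_n$. For deterministic $w,\sigma>0$, we have $w\le\sigma_{\min}(X)\le\|X\|\le Kw$ with probability tending to one. Given the factors, $\mathbb E\exp(\sum_tu_t^\top e_t)\le\exp(\sigma^2\sum_t|u_t|^2/2)$ for all $u_1,\dots,u_n\in\mathbb R^D$.

Here the factor paths need not be stationary or mixing. The errors may be any centered Gaussian array, independent of the factors, whose $nD\times nD$ covariance matrix has norm at most $\sigma^2$.

### 4.2 Theoretical guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every fixed $\gamma>0$, the output of Algorithm 1 satisfies*
$$
\psi\cdot 1\{\lambda_r(M)>(1+\gamma)\|S\|\}=O_{\rm p}(T^{-1/16})=o_{\rm p}(1).
$$

The algorithm does not use $\gamma$. When $\gamma$ is small, the $v_s$ can be nearly orthogonal to all the $\alpha_i$, and the loadings are recovered nonetheless.

For comparison, take $m=2$ and $r=1$. Let the factor and the errors be AR(1) with the same coefficient, with variance $1$ and covariance $\Sigma_1\otimes I$ respectively. Let half of the eigenvalues of $\Sigma_1$ equal $1$ and half equal $2$. For every unit vector $b$, all autocovariances of the projected series ${\rm Mat}_1(y_t)b$ are multiples of
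$$
w_1^2(b^\top a_{1,2})^2\,a_{1,1}a_{1,1}^\top+\Sigma_1 .
$$
For bounded $w_1$, the leading eigenvector of this matrix stays away from $a_{1,1}$. Projection followed by eigen-analysis therefore has the wrong target.

The next theorem shows that the outlier condition is sharp, whatever the law of the errors.

**Theorem 2.** *Let $r=1$, let Assumptions 1 and 2 hold, and suppose that $\lambda_1(M)\le\{1+o_{\rm p}(1)\}\|S\|$. For every fixed $L$ there is another error process $\{e_t'\}$, satisfying the same assumptions, with the following properties.*

*(i) ${\rm rank}(E'-E)\le L$ and $\|S'\|=\{1+o_{\rm p}(1)\}\|S\|$.*

*(ii) With the errors $\{e'_t\}$, every estimator satisfies $\limsup\mathbb E\cos^2\angle(\hat a_{1,j},a_{1,j})\le1/(L+1)$ for each $j$.*

By (i), the two error processes have asymptotically the same eigenvalue distribution and the same largest eigenvalue.

For Gaussian time series the boundary is explicit. Fix $0\le\underline\sigma<\bar\sigma$. Let $\mathcal G$ be the class of centered Gaussian laws of $(e_1,\dots,e_n)$ whose covariance matrix has all eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$.

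**Theorem 3.** *Let Assumption 1 hold and $n/D\to\infty$. Let $(w_if_{t,i})_{i\le r}$ be a fixed centered stationary Gaussian process, independent of the errors, with continuous positive definite spectral density $\Sigma_f(\omega)/(2\pi)$. Put*
$$
\theta=\max_\omega\ \lambda_r\{\Gamma^{1/2}\,{\rm Re}\,\Sigma_f(\omega)\,\Gamma^{1/2}\}.
$$

*(i) If $\theta>\bar\sigma^2-\underline\sigma^2$, then Algorithm 1, with the band selected from a sufficiently large fixed number of bands, satisfies $\sup_{\mathcal G}\mathbb E\psi\to0$.*

*(ii) If $r=1$ and $\theta<\bar\sigma^2-\underline\sigma^2$, then every estimator satisfies $\inf_{\mathcal G}\mathbb E\cos^2\angle(\hat a_{1,j},a_{1,j})\to0$ for each $j$.*

For a unit-variance AR(1) factor with coefficient $\beta$, the boundary is
$$
w_1^2\,\frac{1+|\beta|}{1-|\beta|}=\bar\sigma^2-\underline\sigma^2 .
$$
A sufficiently persistent factor is thus recovered even if its variance, summed over the whole tensor, is below the variance of one error entry.

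**Theorem 4.** *(i) Let Assumptions 1 and 3 hold. There are constants $C_0,\delta_0>0$, depending only on $K$, $m$, $r$ and the $\Gamma_j$, with the following property. Suppose that $w^2\ge C_0\sigma^2(1+d_{\max}/n)$. Suppose also that, with probability tending to one, each initial $U_jU_j^\top$ is within $\delta_0$ in spectral norm of the projector onto the column space of $A_j$. Then Algorithm 2 satisfies $\psi=O_{\rm p}(\epsilon_n)$, with $\epsilon_n$ as in (1).*

*The least squares initializer, which maximizes $\|(U_1\otimes\cdots\otimes U_m)^\top Y\|_{\rm F}$, always qualifies. The matrices $\hat U_j$ of Algorithm 1 with $T=0$ qualify if $w^2\ge C_0\sigma^2(1+D/n)$.*

*(ii) There is $c>0$, depending only on $m$, such that every estimator satisfies*
$$
\liminf\ \sup\ \mathbb P\{\psi\ge c\min(\epsilon_n,1)\}\ge1/2 .
$$
*The supremum is over the models with $r=1$ and Gaussian loadings, factors and errors that satisfy Assumptions 1 and 3 with $K=3$.*

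The first term of (1) is the rate for observed factors and independent errors. Unknown dependence therefore costs nothing in rate as long as $n\le Dw^2/\sigma^2$.

With $m$ modes of dimension $d$, the second term is $(\sigma/w)^2d^{-(m-1)/2}$. Each additional mode lowers the floor in Remark 1(b) by a factor $\sqrt d$. The proof of (ii) also works for $m=1$. There it shows that, even with random loadings, no estimator is consistent at bounded strength.

## 5 Discussion

With loadings independent of the errors, a CP-factor model needs neither white errors nor diverging strengths. The tensor structure itself separates the two components.

Several questions remain open. The rate in Theorem 1 is very slow, so that theorem should be read as locating the threshold. We obtain the optimal rate only from a constant multiple of the noise level upward, and we do not know whether (1) holds down to the threshold. The converses concern one factor, and we do not treat the case where only some factors produce outliers. When $n\ll D$, Theorem 4 may need the least squares initializer, which is not known to be computable in polynomial time. Finally, we give no limiting distributions and no numerical study.

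---

# Supplementary Material

Section A proves the theorems and Section B the auxiliary lemmas. We write "w.h.p." for "with probability tending to one".

We use a standard covering bound. Let $\mathcal Z$ be a random tensor of fixed order whose dimensions sum to $p$, with $\mathbb E\exp\langle u,\mathcal Z\rangle\le\exp(s^2|u|^2)$ for all $u$. Then, with probability at least $1-e^{-p}$,
$$
\sup\{\langle\beta,\mathcal Z\rangle:\ \beta\text{ a tensor product of unit vectors}\}\le Cs\sqrt p .\tag{S.1}
$$
This follows from a net on each sphere and a union bound, as in Vershynin (2018, Section 4.4).

## A Proofs of Theorems 1–4

### A.1 Proof of Theorem 1

The proof has four steps. Statements about $v_s$, $z_s$ and the estimator are made on the event $\lambda_r(M)>(1+\gamma)\|S\|$. Put $\kappa=(1+\gamma)/\gamma$.

**Step 1: Representation of the eigenvectors.** The vectors $u_s=Y^\top v_s/\sqrt{\lambda_s}$ are orthonormal, and $Yu_s=\sqrt{\lambda_s}\,v_s$. With $c_s=X^\top u_s/\sqrt{\lambda_s}$, this gives
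$$
v_s=\mathbf Ac_s+Eu_s/\sqrt{\lambda_s}.\tag{S.2}
$$
Let $H=(c_1,\dots,c_r)$. By (S.2), all singular values of $\mathbf AH$ are within $(1+\gamma)^{-1/2}$ of $1$. Hence $\|H\|+\|H^{-1}\|\le C$ w.h.p.

Since $Y^\top=X\mathbf A^\top+E^\top$, we have $u_s=Fh_s+E^\top v_s/\sqrt{\lambda_s}$ for some $h_s\in\mathbb R^r$. Here $|Fh_s|\le2$, so $|h_s|\le2K$ w.h.p. Put $\bar E=E/\|E\|$, with $\bar E=0$ if $E=0$. For $0\le x\le1/(1+\gamma)$, let $R(x)=(I-x\bar E\bar E^\top)^{-1}$, so that $I\preceq R(x)\preceq\kappa I$. Substituting for $u_s$ in (S.2) yields
$$
v_s=R(x_s)\big(\mathbf Ac_s+\sqrt{x_s}\,\bar EFh_s\big),\qquad x_s=\|S\|/\lambda_s.\tag{S.3}
$$

**Step 2: Replacing the observed resolvent.**

**Lemma 1.** *Let $I\preceq R,\tilde R\preceq\kappa I$ and $T^{1/2}\ge5\bar m\kappa^5$. Put $G=W_T(R)R-I$. There is $C=C(\kappa,m)$ such that, with $\Lambda=\exp(C5^T)$:*

*(i) $\|G\|_{\rm F}^2\le\kappa^2D$ and $\mathcal N(G)\le\kappa T^{-1/2}$;*

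*(ii) $\|W_T(R)\|\le\Lambda$ and $\|W_T(R)-W_T(\tilde R)\|\le\Lambda\|R-\tilde R\|$;*

*(iii) $\|W_T(R)-W_T(\tilde R)\|_{\rm F}\le\Lambda\,d_{\min}^{-1/2}\,\|R-\tilde R\|_1$.*

Our choice of $T$ gives $5^T\le(\log d_*)^{0.81}$, so $\Lambda=d_*^{o(1)}$. Let $G(x)=W_T\{R(x)\}R(x)-I$. For fixed $x$, this matrix depends only on the errors. By (S.3),
$$
z_s-\mathbf Ac_s=G(x_s)\mathbf Ac_s+\sqrt{x_s}\,\{I+G(x_s)\}\bar EFh_s+\big[W_T(\tilde R_s)-W_T\{R(x_s)\}\big]v_s.\tag{S.4}
$$

Since $Y-E$ has rank at most $r$, we have $\|\tilde S\|=\lambda_{r+1}(M)\le\|S\|$. Thus $I\preceq\tilde R_s\preceq\kappa I$. The matrix $M-S=\mathbf AX^\top Y^\top+EX\mathbf A^\top$ has rank at most $2r$. Therefore
$$
\tilde R_s-R(x_s)=\tilde R_s(\tilde S-S)R(x_s)/\lambda_s
$$
has rank at most $3r$, and its nuclear norm is at most $3r\kappa$. By Lemma 1(iii), the last term of (S.4) has length at most $C\Lambda d_*^{-1/2}$.

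**Step 3: The remaining two terms.**

**Lemma 2.** *Let $G$ be deterministic with $\|G\|_{\rm F}^2\le\kappa^2D$, and let $\zeta=\|{\rm Mat}_j(G\alpha_i)\|$. Under Assumption 1,*
$$
\mathbb E\zeta\le C\,\mathcal N(G)^{1/8},\qquad{\rm Var}(\zeta)\le C\|G\|^2d_{\min}^{-1/2},
$$
*where $C$ depends only on $K$, $m$ and $\kappa$.*

Because $x_s$ depends on the data, we need bounds that are uniform in $x$. Condition on the errors, and take a grid of mesh $d_*^{-1/8}$ in $[0,1/(1+\gamma)]$. At each grid point, Lemmas 1 and 2 and Chebyshev's inequality give
$$
\|G(x)\alpha_i\|_{\rm u}\le CT^{-1/16}+d_*^{-1/8}
$$
except with probability $C\Lambda^2d_*^{-1/4}$.

Let $F_i$ be the $i$-th column of $F$. By Assumption 2 and (S.1), at each grid point,
$$
\|{\rm Mat}_j[\{I+G(x)\}\bar EF_i]\|\le C\Lambda\sqrt{(d_j+d_{-j})/N}\le C\Lambda d_*^{-1/2}
$$
except with probability $e^{-d_*}$. The last inequality uses $d_j+d_{-j}\le2D/d_{\min}$, which holds since $m\ge2$.

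The grid has $O(d_*^{1/8})$ points, so w.h.p. both bounds hold on all of it. By Lemma 1(ii), $G(x)$ is $C\Lambda$-Lipschitz in spectral norm. Since $|\alpha_i|$ and $|F_i|$ are $O_{\rm p}(1)$, passing from the grid to $x_s$ costs $O_{\rm p}(\Lambda d_*^{-1/8})$. Hence
$$
\max_s\|z_s-\mathbf Ac_s\|_{\rm u}=O_{\rm p}(T^{-1/16}).\tag{S.5}
$$
A perturbation of the loadings as in Remark 1(c) adds only $O_{\rm p}(\Lambda d_{\min}^{-1/2})$.

**Step 4: Extracting the loading vectors.** Write $b_{i,j}=\bigotimes_{k\ne j}a_{i,k}$. Then
$$
({\rm Mat}_j(\mathbf Ac_1),\dots,{\rm Mat}_j(\mathbf Ac_r))=A_jB^\top,
$$
where the $i$-th column of $B$ is the Kronecker product of the $i$-th row of $H$ with $b_{i,j}$. The matrix $B^\top B$ is the Hadamard product of $HH^\top$ and the $A_k^\top A_k$, $k\ne j$. So $\sigma_{\min}(B)\ge c$ w.h.p., by Schur's theorem. Wedin's theorem and (S.5) give $\|(I-\hat U_j\hat U_j^\top)A_j\|=O_{\rm p}(T^{-1/16})$.

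Every entry of $\hat{\mathbf U}^\top z$ is at most $\|z\|_{\rm u}$ in modulus. Hence $g=\hat{\mathbf U}^\top\mathbf AH+O_{\rm p}(T^{-1/16})$. The following lemma completes the proof. $\square$

**Lemma 3.** *Suppose that $\|(I-\hat U_j\hat U_j^\top)A_j\|=O_{\rm p}(\epsilon)$ for all $j$. Suppose also that $g=\hat{\mathbf U}^\top\mathbf AH+O_{\rm p}(\epsilon)$ with $\|H\|+\|H^{-1}\|=O_{\rm p}(1)$. Then Step 4 of Algorithm 1 gives $\psi=O_{\rm p}(\epsilon)$.*

### A.2 Proof of Theorem 2

Give the true factor path and loadings the superscript $(0)$. Take $L$ independent copies of them, independent of the errors, and put
$$
e_t'=e_t+w_1\sum_{\ell=1}^Lf_t^{(\ell)}\alpha^{(\ell)}.\tag{S.6}
$$

*Proof of (ii).* The data are symmetric in the $L+1$ copies. Therefore
$$
\mathbb E\cos^2\angle(\hat a_{1,j},a_{1,j}^{(0)})=\frac1{L+1}\,\mathbb E\sum_{\ell=0}^L\cos^2\angle(\hat a_{1,j},a_{1,j}^{(\ell)}).
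$$
The sum is at most the norm of the Gram matrix of the normalized vectors $a_{1,j}^{(\ell)}$. This norm is bounded by $L+1$ and tends to $1$ in probability, which proves (ii).

*Proof of (i).* We have $E'=E+\sum_{\ell=1}^LZ_\ell$ with $Z_\ell=w_1\alpha^{(\ell)}F^{(\ell)\top}$, so the rank bound holds. Each pair $(E,Z_\ell)$ has the law of $(E,Z_0)$. Condition on $E$ and rescale so that $\|E\|=1$. By hypothesis, $\|E+Z_\ell\|\le1+o_{\rm p}(1)$ for each $\ell$, and hence $w_1\le C$ w.h.p.

The leading singular vectors $v,u$ of $E$ are independent of $Z_\ell$. So $v^\top Z_\ell u=o_{\rm p}(1)$, and $\|E'\|\ge1-o_{\rm p}(1)$.

For the upper bound, let $\mathcal H(B)=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, whose largest eigenvalue is $\|B\|$. Fix $\epsilon\in(0,1)$ and put
$$
\mathcal R=\{(1+\epsilon)I-\mathcal H(E)\}^{-1},\qquad P_\ell=\mathcal R^{1/2}\mathcal H(Z_\ell)\mathcal R^{1/2}.
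$$
Then $I/3\preceq\mathcal R\preceq I/\epsilon$, and w.h.p.
$$
I-P_\ell=\mathcal R^{1/2}\{(1+\epsilon)I-\mathcal H(E+Z_\ell)\}\mathcal R^{1/2}\succeq(\epsilon/6)I .
$$
For $\ell\ne\ell'$, consider the four bilinear forms in blocks of $\mathcal R$ between $\alpha^{(\ell)}$ or $F^{(\ell)}$ and $\alpha^{(\ell')}$ or $F^{(\ell')}$. By independence, each has second moment $O(1/D+1/N)$. Hence $\|P_\ell P_{\ell'}\|=o_{\rm p}(1)$.

Suppose that $\sum_\ell P_\ell x=\mu x$ with $|x|=1$ and $\mu\ge1$. Multiplying by $P_\ell$ gives $(\mu I-P_\ell)P_\ell x=o_{\rm p}(1)$. So $P_\ell x=o_{\rm p}(1)$ for every $\ell$, which contradicts $\mu\ge1$. Thus w.h.p. $\sum_\ell P_\ell\prec I$, which is equivalent to $\|E'\|<1+\epsilon$. $\square$

### A.3 Proof of Theorem 3

*(i)* Take any sequence of laws in $\mathcal G$ and fix a band. Then $N/D\to\infty$. Condition on the loadings, which satisfy $\|\mathbf A\|\le C$ w.h.p. The entries of $\sqrt N\,Y$ are jointly Gaussian, with a covariance matrix of bounded norm. For a unit vector $u$ and $\epsilon\le1$, Bernstein's inequality gives
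$$
\mathbb P\{|u^\top(M-\mathbb EM)u|>\epsilon\}\le2e^{-cN\epsilon^2}.
$$
A $1/4$-net of size $9^D$ yields $\|M-\mathbb EM\|=o_{\rm p}(1)$. The same argument applies to $S$ and to $X^\top X$.

Since $\Omega$ has orthonormal columns, $\underline\sigma^2I\preceq\mathbb ES\preceq\bar\sigma^2I$. Also $\mathbb EM=\mathbf A\,\mathbb E(X^\top X)\mathbf A^\top+\mathbb ES$. By Fejér's theorem, $\mathbb E(X^\top X)$ converges to the average of ${\rm Re}\,\Sigma_f$ over the band. In particular, Assumption 2 holds on every band.

Choose $\gamma>0$ with $\underline\sigma^2+\theta>(1+3\gamma)\bar\sigma^2$. If the bands are narrow enough, continuity shows that one of them has $\lambda_r(M)>(1+2\gamma)\bar\sigma^2$ w.h.p. So does the selected band. On every band, $\|S\|\le\bar\sigma^2+o_{\rm p}(1)$. Applying Theorem 1 to each of the finitely many bands gives $\psi=o_{\rm p}(1)$. Since $\psi\le1$ and the sequence of laws was arbitrary, (i) follows.

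*(ii)* Use (S.6) with independent $e_t\sim N(0,\underline\sigma^2I)$. Given $\alpha^{(1)},\dots,\alpha^{(L)}$, the errors $e'$ are Gaussian with covariance
$$
\underline\sigma^2I+\Psi\otimes\sum_{\ell=1}^L\alpha^{(\ell)}\alpha^{(\ell)\top},
$$
where $\Psi$ is the covariance matrix of $(w_1f_{t,1})_{t\le n}$. Here $\|\Psi\|\le\theta$, and the norm of the sum tends to $1$ in probability. So the conditional law belongs to $\mathcal G$ w.h.p. The argument for Theorem 2(ii) now gives $\limsup\inf_{\mathcal G}\mathbb E\cos^2\le1/(L+1)$. Let $L\to\infty$. $\square$

### A.4 Proof of Theorem 4

**Step 1: Uniform bounds.** Let $\nu$ be the supremum of $|E^\top\beta|$ over tensor products $\beta$ of unit vectors. By (S.1), w.h.p.
$$
\nu\le C\sigma\big(1+\sqrt{d_{\max}/n}\big),\qquad\|E\|\le C\sigma\big(1+\sqrt{D/n}\big).\tag{S.7}
$$
Thus $\nu/w$ is as small as we wish when $C_0$ is large. Put $M^0=\mathbf AX^\top X\mathbf A^\top$ and $\Delta=M-M^0$. For unit product vectors $\beta,\beta'$ we have $|\beta^\top\Delta\beta'|\le Cw\nu$. Expanding each $B_k$ by its singular value decomposition gives
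$$
\Big|\Big\langle\Delta,\bigotimes_kB_k\Big\rangle\Big|\le Cw\nu\prod_k\|B_k\|_1.\tag{S.8}
$$

Let $U_j^0$ be an orthonormal basis of the column space of $A_j$, and let $\delta=\max_j\|U_jU_j^\top-U_j^0U_j^{0\top}\|$. We choose the bases so that $\|U_j-U_j^0\|\le\sqrt2\,\delta$. Then
$$
\|Q_{pq}(U_j)\|_1\le2,\qquad\|Q_{pq}(U_j)-Q_{pq}(U_j^0)\|_1\le C\delta.\tag{S.9}
$$

**Lemma 4.** *Let Assumptions 1 and 3 hold with $w\ge\sigma$. Uniformly over the choice of the bases $U_k^0$,*
$$
\max_j\big\|\Delta[j;U^0]U_j^0\big\|+\max_{p,q}\Big|\Big\langle\Delta,\bigotimes_kQ_{p_kq_k}(U_k^0)\Big\rangle\Big|=O_{\rm p}(w^2\epsilon_n).
$$

**Step 2: One sweep.** We have $M^0[j;U]=A_jBA_j^\top$, where $B$ is the Hadamard product of $X^\top X$ and the matrices $A_k^\top Q(U_k)A_k$, $k\ne j$. Since $Q(U_k^0)A_k=A_k$, these matrices are at least $A_k^\top A_k/2$ when $\delta\le\delta_0$ and $\delta_0$ is small. By Schur's theorem,
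$$
M^0[j;U]=U_j^0B^0U_j^{0\top}\quad\text{with}\quad B^0\succeq cw^2I .
$$

Let $U_\perp$ contain the trailing $d_j-r$ eigenvectors of $M[j;U]$, and let $B_\perp$ be the diagonal matrix of their eigenvalues. By Weyl's inequality and (S.8), $\|B_\perp\|\le\|\Delta[j;U]\|\le Cw\nu$. Moreover,
$$
B_\perp U_\perp^\top U_j^0=U_\perp^\top U_j^0B^0+U_\perp^\top\Delta[j;U]U_j^0 .
$$
Hence the error $\delta'=\max_j\|U_\perp^\top U_j^0\|$ after the sweep satisfies $\delta'\le Cw^{-2}\max_j\|\Delta[j;U]U_j^0\|$. In particular $\delta'\le C\nu/w\le\delta_0$, so the argument can be repeated.

Now replace the $Q(U_k)$ by $Q(U_k^0)$ one at a time, using (S.8) and (S.9). This gives
$$
\delta'\le Cw^{-2}\max_j\|\Delta[j;U^0]U_j^0\|+C(\nu/w)\,\delta .
$$
The first term is the same in every sweep, and it is $O_{\rm p}(\epsilon_n)$ by Lemma 4. The second is at most $\delta/2$. After $\log_2(1/\epsilon_n)$ sweeps, $\delta=O_{\rm p}(\epsilon_n)$.

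**Step 3: The core matrix.** By Lemma 4, (S.8) and (S.9), the contribution of $\Delta$ to $\hat\Theta$ is $O_{\rm p}(w^2\epsilon_n)$. For the contribution of $M^0$, note that $a_{i,k}^\top(I-\hat U_k\hat U_k^\top)a_{i',k}=O_{\rm p}(\delta^2)$. Therefore
$$
\hat\Theta=(\hat{\mathbf U}^\top\mathbf A)X^\top X(\hat{\mathbf U}^\top\mathbf A)^\top+O_{\rm p}(w^2\epsilon_n).
$$
The leading matrix has rank $r$, with nonzero eigenvalues of order $w^2$. As $\psi\le1$, we may pass to subsequences and assume $\epsilon_n\to0$. By the Davis–Kahan theorem, $g$ satisfies the hypothesis of Lemma 3. Hence $\psi=O_{\rm p}(\epsilon_n)$.

**Step 4: The initializers.** Every $\mathbf U=\bigotimes_jU_j$ satisfies $\|\mathbf U^\top E\|_{\rm F}\le r^{m/2}\nu$. Comparing the least squares solution $\mathbf U$ with $\bigotimes_jU_j^0$ gives
$$
\|\mathbf U^\top\mathbf AX^\top\|_{\rm F}\ge\|\mathbf AX^\top\|_{\rm F}-2r^{m/2}\nu .
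$$
By Pythagoras' theorem and $\sigma_{\min}(X)\ge w$, we get $\|(I-\mathbf U\mathbf U^\top)\mathbf A\|_{\rm F}^2\le C\nu/w$. Hence $|(I-U_jU_j^\top)a_{i,j}|^2\le C\nu/w$ for all $i,j$, and $\delta\le\delta_0$ for large $C_0$.

For Algorithm 1 with $T=0$ we have $z_s=v_s$. Under the stronger condition on $w$, (S.7) makes $\|E\|/w$ small. Then (S.2) gives $|z_s-\mathbf Ac_s|\le C\|E\|/w$. Wedin's theorem, used as in Step 4 of Section A.1, gives $\delta\le\delta_0$. This proves (i).

**Step 5: The lower bound.** Order the modes so that $d_1=d_{\max}=d$. Take independent loadings $a_{1,j}\sim N(0,I/d_j)$, independent standard normal $f_{t,1}$, and $w_1=2w$. Put $\delta=c_1\min(\epsilon_n,1)/2$ for a small constant $c_1$. Write
$$
a_{1,1}=a=a'+\delta h,\qquad a'\sim N\{0,(1-\delta^2)I/d\},\qquad h\sim N(0,I/d),
$$
with $a'$ and $h$ independent. We reveal $a'$ and the loadings of the other modes to the estimator, and put $b=b_{1,1}$.

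In each case below, let $\mathbb P$ be the joint law of $h$ and everything observed. Let $\mathbb P'$ be the same law when the observation is generated with $a'$ in place of $a$.

*Case 1: the first term of (1) is the larger.* Take independent $e_t\sim N(0,\sigma^2I)$, and reveal the factor. Then
$$
{\rm KL}(\mathbb P\|\mathbb P')=nw_1^2\delta^2/(2\sigma^2)\le Cc_1^2d .
$$

*Case 2: the second term is the larger.* Let $Z$ be a symmetric $D\times D$ matrix, independent of the loadings, with density proportional to $\exp(-16D\|Z\|_{\rm F}^2)$. This is a Gaussian orthogonal ensemble, and $\|Z\|\to1/4$ in probability. When $\|Z\|\le1/2$, independent errors $e_t\sim N\{0,\sigma^2(I/2+Z)\}$ satisfy Assumption 3. On this event the data can be simulated from
$$
O=w_1^2\,aa^\top\otimes bb^\top+\sigma^2Z .
$$
A supremum over $Z$ is at least the average, so up to $o(1)$ it suffices to treat estimators that observe $O$. For this observation,
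$$
{\rm KL}(\mathbb P\|\mathbb P')=16D(w_1/\sigma)^4\,\mathbb E\big\{\|aa^\top-a'a'^\top\|_{\rm F}^2\,|b|^4\big\}\le CD(w/\sigma)^4\delta^2\le Cc_1^2d .
$$

In both cases, let $\hat a$ be a unit-length estimator and let $\mathcal E=\{|(I-\hat a\hat a^\top)a|\le\delta/10\}$. Under $\mathbb P'$, the vector $h$ is independent of $(\hat a,a')$. Anderson's inequality gives $\mathbb P'(\mathcal E)\le\mathbb P(\chi^2_{d-1}\le d/100)\le e^{-d}$ for large $d$. By the data processing inequality,
$$
\mathbb P(\mathcal E)\le\frac{{\rm KL}(\mathbb P\|\mathbb P')+\log2}{\log\{1/\mathbb P'(\mathcal E)\}}\le\frac14
$$
for small $c_1$ and large $d$. Since $|a|\to1$ in probability, $\psi\ge\delta/20$ with probability at least $3/4-o(1)$. $\square$

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

We first show that, if $\|G\|,\|G'\|\le b$, then
$$
\|\Phi(G)\|\le\bar mb^5,\qquad\|\Phi(G)-\Phi(G')\|\le Cb^4\|G-G'\|,\tag{S.10}
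$$
$$
\|\Phi(G)-\Phi(G')\|_{\rm F}\le5\bar mb^4\|G-G'\|_{\rm F},\tag{S.11}
$$
$$
\|\Phi(G)-\Phi(G')\|_{\rm F}\le5\bar mb^4\,d_{\min}^{-1/2}\,\|G-G'\|_1.\tag{S.12}
$$
For (S.11) it is enough that $\|G\|_{\rm F},\|G'\|_{\rm F}\le b\sqrt D$.

Fix $(j,J)$ and put $\rho=\rho_{j,J}(G)$. Permuting the rows and columns of $G$ preserves all these norms. After such a permutation, the singular value decomposition of $\rho$ reads
$$
G=\sqrt D\sum_ks_k\,B_k\otimes B_k',\qquad s_k>0,\qquad\sum_ks_k^2=\|G\|_{\rm F}^2/D\le b^2 .
$$
The $B_k$ have $d_j$ rows, the $B_k'$ have $d_{-j}$ rows, and each family is orthonormal for $\langle\cdot,\cdot\rangle$. If $B$ has rank one and norm one, then
$$
\sqrt D\,s_k\langle B,B_k\rangle=\langle G,B\otimes B_k'\rangle\le b\|B_k'\|_1\le b\sqrt{d_{-j}} .
$$
This and the symmetric argument give
$$
\|B_k\|\le\frac b{s_k\sqrt{d_j}},\qquad\|B_k'\|\le\frac b{s_k\sqrt{d_{-j}}}.\tag{S.13}
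$$

*Proof of (S.10).* The $(j,J)$ summand of $\Phi(G)$ is $\sqrt D\sum_ks_k^5B_k\otimes B_k'$. By (S.13), its norm is at most $b^2\sum_ks_k^3\le b^5$. For $\|\Delta\|=b$, the map $x\mapsto\Phi(G+x\Delta)$ is thus a polynomial of degree five, bounded by $\bar m(2b)^5$ on $[-1,1]$. Its derivative at $0$ is a fixed linear combination of its values at six points of $[-1,1]$, so it has norm at most $Cb^5$. This gives the Lipschitz bound.

*Proof of (S.11) and (S.12).* Put $\dot\rho=\rho_{j,J}(\Delta)$ for a direction $\Delta$. The derivative of $\rho\rho^\top\rho\rho^\top\rho$ is a sum of five products. Each has Frobenius norm at most $b^4\|\dot\rho\|_{\rm F}$, since $\|\rho\|\le b$. Integrating along the segment from $G$ to $G'$ gives (S.11).

Each of the five products also contains $\dot\rho\rho^\top\rho$, $\rho\rho^\top\dot\rho$ or one of their transposes as three consecutive factors. Now
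$$
|\dot\rho\,{\rm vec}(B_k')|=D^{-1/2}\sup_{\|B\|_{\rm F}=1}\langle\Delta,B\otimes B_k'\rangle\le D^{-1/2}\|\Delta\|_1\|B_k'\| .
$$
Hence, by (S.13),
$$
\|\dot\rho\rho^\top\rho\|_{\rm F}^2=\sum_ks_k^4\,|\dot\rho\,{\rm vec}(B_k')|^2\le\frac{b^4\|\Delta\|_1^2}{D\,d_{-j}} .
$$
The same bound holds for $\rho\rho^\top\dot\rho$, with $d_j$ in place of $d_{-j}$. Both dimensions are at least $d_{\min}$, because $m\ge2$. The other two factors contribute $b^2$, and $\rho_{j,J}^{-1}$ contributes $\sqrt D$. Integrating gives (S.12).

*Proof of (i).* Put $\eta=T^{-1/2}$, $G_\ell=W_\ell(R)R-I$ and $H_\ell=G_\ell R^{-1/2}$. Then (3) becomes
$$
H_{\ell+1}=H_\ell-\eta\,\Phi(H_\ell R^{1/2})R^{1/2}.
$$
This is gradient descent for the function $H\mapsto(D/6)\,\mathcal N(HR^{1/2})$. The starting point $H_0=R^{1/2}-R^{-1/2}$ lies in the ball $\|H\|_{\rm F}^2\le\kappa D$.

On this ball, $G=HR^{1/2}$ satisfies $\|G\|_{\rm F}^2\le\kappa^2D$. Consequently $\|\Phi(G)\|_{\rm F}^2\le\bar m\kappa^4D\,\mathcal N(G)$. Also $\langle\Phi(G),G\rangle=D\,\mathcal N(G)$. Therefore
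$$
\|H_{\ell+1}\|_{\rm F}^2\le\|H_\ell\|_{\rm F}^2-(2\eta-\bar m\kappa^5\eta^2)D\,\mathcal N(G_\ell)\le\|H_\ell\|_{\rm F}^2-\eta D\,\mathcal N(G_\ell).
$$
So the iterates stay in the ball, and $\eta\sum_{\ell<T}\mathcal N(G_\ell)\le\kappa$.

By (S.11), the gradient is $5\bar m\kappa^5$-Lipschitz on the ball. Since $\eta\le1/(5\bar m\kappa^5)$, the sequence $\mathcal N(G_\ell)$ is nonincreasing. Hence $\mathcal N(G_T)\le\kappa/(\eta T)=\kappa T^{-1/2}$.

*Proof of (ii) and (iii).* Write $W_\ell$ and $\tilde W_\ell$ for the two sequences, and let $b_\ell=\max(1,\|W_\ell\|,\|\tilde W_\ell\|)$. By (S.10), $b_{\ell+1}\le Cb_\ell^5$. So $b_\ell\le\exp(C5^\ell)$.

Pass from $W_\ell R-I$ to $\tilde W_\ell\tilde R-I$ through $\tilde W_\ell R-I$. The two increments are $(\tilde W_\ell-W_\ell)R$ and $\tilde W_\ell(\tilde R-R)$. Applying (S.10) to both gives
$$
\|\tilde W_{\ell+1}-W_{\ell+1}\|\le Cb_\ell^5\big(\|\tilde W_\ell-W_\ell\|+\|\tilde R-R\|\big).
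$$
Applying (S.11) to the first and (S.12) to the second gives
$$
\|\tilde W_{\ell+1}-W_{\ell+1}\|_{\rm F}\le Cb_\ell^5\big(\|\tilde W_\ell-W_\ell\|_{\rm F}+d_{\min}^{-1/2}\|\tilde R-R\|_1\big).
$$
Both recursions start from zero, and $T\prod_{\ell<T}(Cb_\ell^5)\le\exp(C'5^T)$. $\square$

### B.2 Proof of Lemma 2

Let $\xi_p$ be independent, with mean zero, variance one and fourth moments at most $K$. For matrices $B_p$, put $Z=\sum_p\xi_pB_p$. In the expansion of $\mathbb E\,{\rm tr}(ZZ^\top ZZ^\top)$, only paired indices survive. Using ${\rm tr}\{(B_pB_q^\top)^2\}\le\|B_pB_q^\top\|_{\rm F}^2$ for the crossing pairing, we get
$$
\mathbb E\|Z\|_4^4\le K\sum_{p,q}\|B_p^\top B_q\|_{\rm F}^2+2\sum_{p,q}\|B_pB_q^\top\|_{\rm F}^2 .
$$
The two sums are the fourth powers of the Schatten-4 norms of the block row and the block column formed by the $B_p$.

Apply this bound to $\sqrt{d_k}\,a_{i,k}$ for $k=1,\dots,m$ in turn, conditioning on the remaining modes. Each application moves the index $q_k$ either to the rows or to the columns. Thus
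$$
\mathbb E\zeta^4\le(K+2)^m\sum_J\|\rho_{j,J}(G)\|_4^4 .
$$
By the Cauchy–Schwarz inequality, $\|\rho\|_4^4\le\|\rho\|_{\rm F}\|\rho\|_6^3\le\kappa\,\mathcal N(G)^{1/2}$. This proves the first bound.

For the variance, let $\zeta^{(k,p)}$ be the value of $\zeta$ when the $p$-th entry of $a_{i,k}$ is replaced by that of an independent copy $a'_{i,k}$. Write $\zeta=\beta^\top G\alpha_i$, where ${\rm Mat}_j(\beta)$ has rank one and norm one. With $\beta$ held fixed, this is a linear function of $a_{i,k}$ whose gradient has length at most $\|G\|\prod_{l\ne k}|a_{i,l}|$. Its value after the replacement is a lower bound for $\zeta^{(k,p)}$. Hence
$$
\sum_p(\zeta-\zeta^{(k,p)})_+^2\le\|G\|^2\prod_{l\ne k}|a_{i,l}|^2\cdot\max_p\,[a_{i,k}-a_{i,k}']_p^2 .
$$
By the fourth moment bound, the maximum has expectation at most $(16K/d_k)^{1/2}$. The Efron–Stein inequality ${\rm Var}(\zeta)\le\sum_{k,p}\mathbb E(\zeta-\zeta^{(k,p)})_+^2$ completes the proof. $\square$

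### B.3 Proof of Lemma 3

Since $\psi\le1$, we may assume $\epsilon\to0$. Put $B_j=\hat U_j^\top A_j$, and let $B_{-j}$ have the columns $\bigotimes_{k\ne j}\hat U_k^\top a_{i,k}$. W.h.p. the singular values of both matrices are bounded away from zero and infinity. We have
$$
{\rm Mat}_j(g\tau)=B_j\,{\rm diag}(H\tau)\,B_{-j}^\top+O_{\rm p}(\epsilon),
$$
and likewise for $\tau'$. Given the data, $(H\tau')_i$ is normal with standard deviation at least $\sigma_{\min}(H)$, so its reciprocal is $O_{\rm p}(1)$. The pseudo-inverse is locally Lipschitz at matrices of full row rank. Therefore
$$
\mathbf K_j=B_j\,{\rm diag}(\mu_1,\dots,\mu_r)\,B_j^{-1}+O_{\rm p}(\epsilon),\qquad\mu_i=(H\tau)_i/(H\tau')_i .
$$

For $i\ne i'$, given $H$ and $\tau'$, the difference $\mu_i-\mu_{i'}$ is normal with standard deviation at least $\sigma_{\min}(H)/|(H\tau')_i|$. So its reciprocal is also $O_{\rm p}(1)$.

Under a small real perturbation, simple real eigenvalues stay real and keep their order, and their eigenvectors move in a Lipschitz way. The eigenvectors of $\mathbf K_j$ are thus within an angle $O_{\rm p}(\epsilon)$ of the columns of $B_j$. Their order is the same in all modes, because the $\mu_i$ do not depend on $j$. Finally, $\hat U_jB_j=A_j+O_{\rm p}(\epsilon)$. $\square$

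### B.4 Proof of Lemma 4

Let $X_i$ be the $i$-th column of $X$. Then
$$
\Delta=S+\sum_i\big(EX_i\alpha_i^\top+\alpha_iX_i^\top E^\top\big).
$$

*The cross terms.* Given the factors and loadings, $EX_i$ has second moment matrix at most $\sigma^2|X_i|^2I/n$. Since $Q(U_k^0)a_{i,k}=a_{i,k}$,
$$
(EX_i\alpha_i^\top)[j;U^0]={\rm Mat}_j(EX_i)\,b_{i,j}\,a_{i,j}^\top ,
$$
which has norm $O_{\rm p}(\sigma w\sqrt{d_j/n})$. Next, $Q_{pq}(U_k^0)$ and its transpose map $a_{i,k}$ into the column space of $A_k$. So the contribution of $EX_i\alpha_i^\top$ to the second quantity in the lemma is at most $C|(\bigotimes_kU_k^0)^\top EX_i|=O_{\rm p}(\sigma w/\sqrt n)$. The transposed terms obey the same bounds.

*The term $S$.* Define
$$
V_k^{ii'}=a_{i,k}a_{i',k}^\top-d_k^{-1}(a_{i,k}^\top a_{i',k})I .
$$
For a deterministic matrix $B$ with traceless part $B^0$, we have $\langle B,V_k^{ii'}\rangle=a_{i,k}^\top B^0a_{i',k}$. This has mean zero. The rows of $A_k$ are independent, so
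$$
\mathbb E\langle B,V_k^{ii'}\rangle^2\le(K+2)\|B\|_{\rm F}^2/d_k^2 .
$$
That is, ${\rm vec}(V_k^{ii'})$ has second moment matrix at most $Cd_k^{-2}I$. Second moment matrices tensorize over the independent modes. Hence, for any choice of the superscripts,
$$
\mathbb E\Big\{\Big\langle S,\bigotimes_kV_k\Big\rangle^2\ \Big|\ S\Big\}\le\frac{C\|S\|_{\rm F}^2}{D^2}.\tag{S.14}
$$
Let $\iota_p$ be the $p$-th coordinate vector. The second moment matrices of ${\rm vec}(\iota_pa_{i,j}^\top)$ sum over $p$ to $I/d_j$. So also
$$
\sum_p\mathbb E\big\{\langle S,V_1\otimes\cdots\otimes\iota_pa_{i,j}^\top\otimes\cdots\otimes V_m\rangle^2\ \big|\ S\big\}\le\frac{Cd_j\|S\|_{\rm F}^2}{D^2}.\tag{S.15}
$$

For $U=U_k^0$ and $d=d_k$, we have the identity
$$
Q_{pq}(U)=\Big(u_pu_q^\top-\frac{1\{p=q\}}dI\Big)+\frac{1\{p=q\}}{d-r}\sum_{s=1}^r\Big(u_su_s^\top-\frac1dI\Big).
$$
W.h.p. every unit vector in the column space of $A_k$ is a combination of the $a_{i,k}$ with bounded coefficients. So $Q_{pq}(U_k^0)$ is a combination of the $V_k^{ii'}$ with bounded coefficients, whichever basis is chosen.

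By (S.14) and (S.15), the contribution of $S$ to both quantities is $O_{\rm p}(\sqrt{d_{\max}}\,\|S\|_{\rm F}/D)$. By (S.7) and $\mathbb E\|E\|_{\rm F}^2\le\sigma^2D$,
$$
\|S\|_{\rm F}^2\le\|E\|^2\|E\|_{\rm F}^2=O_{\rm p}\{\sigma^4D(1+D/n)\}.
$$
The contribution is therefore $O_{\rm p}\big(\sigma^2\sqrt{d_{\max}/D+d_{\max}/n}\big)$. Since $w\ge\sigma$, this is $O_{\rm p}(w^2\epsilon_n)$. $\square$
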